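# Excludability and the Value of Games Between Deterministic Automata

Claude

*Autonomous unpublished manuscript*

We study repeated games with vector payoffs in which each player chooses, possibly at random, a deterministic finite automaton. We show that a closed set containing no convex approachable set is excluded, with high probability against every $k$-state automaton, by a randomly chosen automaton with $k^{2+o(1)}$ states. This determines the limit value of the zero-sum game whose payoff is an arbitrary continuous function of the long-run average, provided the larger automaton has at least $k^{2+\delta}$ states and subexponential size. With linear payoffs only an exponential advantage in size matters. With nonlinear payoffs a polynomial advantage can change the value. We also show that, against automata that randomize during the play, exclusion within a time that depends only on their size is equivalent to Blackwell's excludability.

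*Key words:* repeated games; vector payoffs; approachability; excludability; finite automata; value

**1. Introduction.** Blackwell [3] asked toward which sets a player can steer the average payoff of a repeated game with vector payoffs. He proved that every convex set is either approachable by Player 1 or excludable by Player 2, and that this alternative can fail for nonconvex sets.

Lehrer and Solan [5, 6] studied these notions when one player has bounded computational capacity and the other is unrestricted. A closed set is approachable with automata exactly when it contains a convex approachable set [6]. Every other closed set is excludable against bounded-recall strategies [5]. They asked whether such a set is also excludable against automata, and whether the time needed to exclude it can depend only on the size of the opponent's memory.

For scalar payoffs there is a well-developed theory in which both players are bounded, and its main question is how much a larger capacity is worth. Ben-Porath [2] showed that the value of the game between automata of sizes $k$ and $m$ converges to the value of the one-shot game, as long as each size is subexponential in the other (see also Neyman [8]). Lehrer [4] proved a similar theorem for bounded recall. In particular, a polynomial advantage is asymptotically worthless.

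The purpose of this paper is to address the same question for vector payoffs, in Ben-Porath's model of lotteries over deterministic automata. The main result is that if a closed set contains no convex approachable set, then Player 2 can exclude it against $k$-state automata using $k^2$ states, up to logarithmic factors. Her memory thus consists of about $2\log_2 k$ bits, whereas describing the opponent's automaton takes order $k\log k$ bits. She never learns that automaton, and she does not observe its state.

Suppose now that Player 1 maximizes, and Player 2 minimizes, a continuous function $g$ of the long-run average payoff. We deduce that when $m\ge k^{2+\delta}$ and $\log m=o(k)$, the value converges to
$$\max_C\ \min_{x\in C}g(x),$$
where $C$ ranges over the closed convex sets approachable by Player 1. When the sizes are reversed, the dual formula applies. The two limits coincide when $g$ is linear, but they can differ already in a game with two actions for each player.

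Finally, we show that the time bound in the main result cannot be extended to automata that randomize during the play. Against such automata, and against bounded-recall strategies that randomize, a horizon that depends only on the size is available only for sets that are excludable in Blackwell's sense. This settles the second question of [5]. The first question is treated here only for deterministic automata.

Several ideas are borrowed. Trying candidate replies until one of them works is the method of [5]. Player 1's guarantee combines the restarting strategy of [6] with the random periodic play of [2]. Describing long-run averages by simple cycles is standard (see, e.g., Alur et al. [1]), and slowing down a counter by random updates goes back to Morris [7]. The related problem of finding the period of a sequence with an automaton was studied by Peretz [9]. The new ingredient is Proposition 3.1. It gives a random sequence of actions, of almost linear length, that with probability almost $1/k$ drives an unknown automaton around a loop whose average payoff is outside the set.

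We do not know the best exponent in the main result. It lies between 1 and 2.

**2. The model and the main results.**

**2.1. Repeated games with vector payoffs.** The players have finite action sets $I$ and $J$, each with at least two elements. A pair of actions yields a payoff $u(i,j)\in\mathbb R^d$, and $u$ is extended bilinearly to mixed actions. Let $X$ be the convex hull of the payoffs. After rescaling, we may assume that $X$ lies in the Euclidean unit ball. The average payoff in the first $n$ stages is $\bar x_n$. For $q\in\Delta(J)$ set
$$H(q)=\{u(p,q):p\in\Delta(I)\}.$$

A set $F$ is *approachable* by Player 1 if he has a strategy under which $\sup_{n\ge N}\operatorname{dist}(\bar x_n,F)$ tends to zero in probability as $N\to\infty$, uniformly over the strategies of Player 2. It is *excludable* by Player 2 if there are $\varepsilon>0$ and a strategy $\tau$ such that, for every $\eta>0$, some $N$ satisfies
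$$\mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}\operatorname{dist}(\bar x_n,F)<\varepsilon\Big)<\eta \tag{1}$$
for all strategies $\sigma$ of Player 1.

We use Blackwell's theorem [3] in the following form: a closed convex set is approachable by Player 1 if and only if it meets $H(q)$ for every $q$. Let $\mathcal C_1$ and $\mathcal C_2$ be the families of closed convex subsets of $X$ that are approachable by Players 1 and 2, respectively. Both are compact in the Hausdorff metric.

**2.2. Games between automata.** An *automaton* of Player 1 consists of a finite set of states $S$, an initial state, an action function $S\to I$, and a transition function $S\times J\to S$. Its *size* is $|S|$. Automata of Player 2 are defined symmetrically. Automata are deterministic unless stated otherwise.

Two automata $\sigma,\tau$ generate an eventually periodic play, so $x(\sigma,\tau)=\lim_n\bar x_n$ exists. Given a continuous function $g:X\to\mathbb R$, consider the finite zero-sum game in which the players choose automata of sizes at most $k$ and $m$, and Player 1 receives $g(x(\sigma,\tau))$. Denote its value in mixed strategies by $V_g(k,m)$. Define
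$$v_1=\max_{C\in\mathcal C_1}\min_{x\in C}g(x),\qquad v_2=\min_{C\in\mathcal C_2}\max_{x\in C}g(x).$$
Every member of $\mathcal C_1$ meets every member of $\mathcal C_2$, and hence $v_1\le v_2$.

**2.3. Results and examples.**

**2.3.1. Excludability by a small automaton.** The main result is proved in §3.1.

THEOREM 2.1. *Let $F$ be a nonempty closed set that contains no convex set approachable by Player 1. There are constants $\varepsilon,A>0$ with the following property. For every $k\ge2$, Player 2 has a lottery over automata of size at most $Ak^2(\log k)^{d+5}$ such that, against every automaton of size at most $k$, with probability at least $1-1/k$,*
$$\operatorname{dist}(\bar x_n,F)\ge\varepsilon\qquad\text{for all } n\ge Ak^3(\log k)^5 .$$

For some sets an almost linear size suffices. The next condition covers the sets treated in [5, Theorem 2.2], namely those that do not contain the convex hull of their sharp points.

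PROPOSITION 2.1. *Let $F$ be a nonempty closed set. Suppose there are mixed actions $q_1,\dots,q_R$ and positive weights $\lambda_a$ summing to one such that $\sum_a\lambda_a\operatorname{conv}(H(q_a)\cap F)$ is disjoint from $F$. Then there are $\varepsilon,A>0$ such that, for every $k\ge2$, some lottery over automata $\tau$ of size at most $Ak(\log k)^{d+1}$ gives $\operatorname{dist}(x(\sigma,\tau),F)\ge\varepsilon$ with probability at least $1-1/k$, against every automaton $\sigma$ of size at most $k$.*

**2.3.2. The value.** To describe the effect of an exponential advantage as well, let $\mathcal C_0$ be the family of closed convex subsets of $X$ that meet $\operatorname{conv}\{u(i,\varphi(i)):i\in I\}$ for every function $\varphi:I\to J$. Set
$$v_0=\max_{C\in\mathcal C_0}\min_{x\in C}g(x).$$

THEOREM 2.2. *Let $g$ be continuous, and let $k,m\to\infty$.*

(a) *If $m/(k^2(\log k)^{d+5})\to\infty$ and $(\log m)/k\to0$, then $V_g(k,m)\to v_1$.*

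(b) *If $k/(m^2(\log m)^{d+5})\to\infty$ and $(\log k)/m\to0$, then $V_g(k,m)\to v_2$.*

(c) *If $m\ge|J|^{(2d+4)k}$, then $V_g(k,m)\to v_0$.*

For linear $g$, the number $v_0$ is the max-min of the one-shot game in pure actions, and $v_1=v_2$ is its value. The next corollary identifies the functions to which Ben-Porath's theorem extends.

COROLLARY 2.1. *The values $V_g(k,m)$ have a common limit along all sequences with $k,m\to\infty$, $\log m=o(k)$ and $\log k=o(m)$ if and only if $v_1=v_2$. This equality holds whenever $g$ is quasiconcave or quasiconvex.*

EXAMPLE 2.1. Let $I=J=\{-1,1\}$, $u(i,j)=(i,j)$, and
$$g(x_1,x_2)=-\big|\,x_1-|x_2|\,\big|.$$
We do not rescale the payoffs in this example. Player 1 wants his average action to equal the absolute value of the average action of Player 2.

Every member of $\mathcal C_1$ contains a segment from some $(a,-1)$ to some $(b,1)$. At its endpoints and its midpoint, $-g$ equals $1-a$, $1-b$ and $|a+b|/2$. One of these numbers is at least $1/2$, and the segment $\{1/2\}\times[-1,1]$ attains this bound. Thus $v_1=-1/2$. Every member of $\mathcal C_2$ joins the sides $x_1=-1$ and $x_1=1$, so it contains a zero of $g$. Thus $v_2=0$.

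For $0<\gamma\le1/2$, Proposition 2.1 applies to $F=\{g\ge-1/2+\gamma\}$, with the two pure actions and equal weights. Together with Proposition 3.2 below, this gives
$$V_g(k,m)\to-1/2\qquad\text{if } m/(k\log^3k)\to\infty\text{ and }\log m=o(k).$$
On the other hand,
$$V_g(k,m)=0\qquad\text{if } k\ge 8m+10. \tag{2}$$

To verify (2), let Player 1 keep a counter $c_n$. It starts at zero, is increased by $j_n$ at stage $n$, and is truncated to $[-2m-2,2m+2]$. He plays $i_{n+1}=j_n\operatorname{sign}(c_{n-1})$ if $c_{n-1}\ne0$, and $i_{n+1}=1$ otherwise. This takes $8m+10$ states.

If the counter never reaches an endpoint, then $i_{n+1}=|c_n|-|c_{n-1}|$, and both long-run averages vanish. Suppose instead that it reaches $2m+2$; the other endpoint is symmetric. While the counter is positive, Player 1 repeats the last action of Player 2. The pair consisting of her state and his action then evolves autonomously. Her actions therefore follow an eventually periodic sequence, whose preperiod and period add up to at most $2m$. Since the counter has climbed from $1$ to $2m+2$, the preperiod is over and the sum over a period is positive. Every subsequent run of her actions sums to at least $-2m$, so the counter stays positive forever, and $x_1=x_2>0$. In both cases $g=0$.

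In this game, therefore, the value passes from $v_2$ to $v_1$ at $m=k^{1+o(1)}$. In particular, the exponent 2 in Theorem 2.1 cannot be replaced by a number smaller than 1.

**2.3.3. Automata that randomize.** In [5] an automaton may draw its action and its next state at random, with arbitrary probabilities, and its transitions may depend on both actions. We call such an automaton *randomizing*. A *$k$-recall strategy* chooses a mixed action as a function of the last $k$ pairs of actions, starting from a given initial memory.

DEFINITION 2.1. A set $F$ is *uniformly excludable against randomizing automata* if there is $\varepsilon>0$ such that, for all $k$ and $\eta>0$, there are $\tau$ and $N$ for which (1) holds against every randomizing automaton of size at most $k$. *Uniform excludability against bounded recall* is defined in the same way, using $k$-recall strategies.

THEOREM 2.3. *For a nonempty set $F$, excludability, uniform excludability against randomizing automata, and uniform excludability against bounded recall are equivalent.*

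Consequently, the equivalence also holds if Definition 2.1 is required to hold with a single strategy $\tau$, as proposed in [5].

**3. Proofs.** Given an automaton of Player 1, a state $s$, and a word $w$ over $J$, denote by $s\cdot w$ the state reached from $s$ when Player 2 plays $w$. Denote by $\bar u(s,w)$ the average payoff in these stages. Implicit constants may depend on the game, on $F$ and on $\varepsilon$, but not on $k$ or on the automaton.

We use two estimates. First, let $w$ consist of $\ell$ independent actions with law $q$. The vectors $u(i_n,j_n)-u(i_n,q)$ are bounded martingale differences, and $H(q)$ is convex. By Azuma's inequality, for some $c>0$ and every state $s$,
$$\mathbf P\big(\operatorname{dist}(\bar u(s,w),H(q))>\varepsilon\big)\le2d\,e^{-c\ell}. \tag{3}$$

Second, Player 2 can estimate $\bar u(s,w)$ with little memory. Round every payoff to a fixed lattice, with error at most $\varepsilon/2$. Before the play, draw $b$ positions of $w$ independently and uniformly. Let $\hat u(s,w)$ be the average rounded payoff at these positions. By Hoeffding's inequality, for some $c>0$ and all $s$ and $w$,
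$$\mathbf P\big(\|\hat u(s,w)-\bar u(s,w)\|>\varepsilon\big)\le2d\,e^{-cb}. \tag{4}$$
Once the positions are fixed, a deterministic automaton that plays $w$ can compute $\hat u$ by storing a partial sum, which takes $O(b^d)$ values.

**3.1. Excludability by a small automaton.** The proof of Theorem 2.1 has three parts. Lemma 3.1 reduces the problem to finitely many mixed actions. Lemma 3.2 shows that it is enough to guess, with small probability, a loop of the opponent's automaton whose average payoff is far from $F$. Proposition 3.1 shows how to guess such a loop.

LEMMA 3.1. *Let $F$ be as in Theorem 2.1. There are $\varepsilon\in(0,1)$, mixed actions $q_1,\dots,q_R$, and a finite set $\Lambda$ of probability vectors on $\{1,\dots,R\}$ with the following property. If $y_a\in X$ and $\operatorname{dist}(y_a,H(q_a))\le\varepsilon$ for every $a$, then some $\lambda\in\Lambda$ satisfies*
$$\operatorname{dist}\Big(\sum_a\lambda_ay_a,F\Big)\ge6\varepsilon .$$

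PROOF. The nonempty compact convex subsets of $F\cap X$ form a compact space in the Hausdorff metric. For each $q$, those that miss $H(q)$ form an open subset. By Blackwell's theorem these open subsets cover the space. Hence there are $q_1,\dots,q_R$ such that no compact convex subset of $F\cap X$ meets all the sets $H(q_a)$.

Define
$$f(y_1,\dots,y_R)=\max\{\operatorname{dist}(x,F):x\in\operatorname{conv}(y_1,\dots,y_R)\}.$$
This function is positive on the compact set $\prod_aH(q_a)$, and it changes by at most $\varepsilon$ when each argument moves by at most $\varepsilon$. Choose $\varepsilon\in(0,1)$ so that $f\ge8\varepsilon$ on that set, and let $\Lambda$ be an $\varepsilon$-net of the simplex in the $\ell^1$-norm. $\square$

A *trial* is a triple $(w',w,z)$, where $w'$ and $w$ are words over $J$, the word $w$ is nonempty, and $z\in X$. Its *length* is $|w'|+|w|$ and its *target* is $z$. The trial *closes* at the state $s$ if
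$$s\cdot w'w=s\cdot w'\qquad\text{and}\qquad\|\bar u(s\cdot w',w)-z\|\le\varepsilon .$$

LEMMA 3.2. *Let $k\ge 2$ and let $Z\subseteq X$ be finite. Suppose that a lottery over trials, with lengths at most $L$ and targets in $Z$, closes with probability at least $p>0$ at every state of every automaton of size at most $k$. Set $N=\lceil p^{-1}\log(2k)\rceil$.*

*Then Player 2 has a lottery over automata of size $O(NL\log^d(kN))$ with the following property. Against every automaton of size at most $k$, with probability at least $1-1/k$, there is $z\in Z$ such that $\|\bar x_n-z\|\le4\varepsilon$ for all $n\ge2NkL/\varepsilon$.*

PROOF. Draw $N$ independent trials. For each of them draw $b=O(\log(kN))$ positions of $w$, where $b$ is such that the bound in (4) is at most $1/(2k^2N)$.

Player 2 goes through the trials in order. In the trial $(w',w,z)$ she plays $w'$ once and then plays $w$ repeatedly. After each repetition she computes $\hat u$, and she abandons the trial if $\|\hat u-z\|>2\varepsilon$. If she abandons all the trials, she plays a constant action. Her state consists of the index of the trial, the position within it, and a partial sum. This gives the stated size.

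Fix an automaton of Player 1. With probability at least $1-1/(2k)$, we have $\|\hat u(s,w)-\bar u(s,w)\|\le\varepsilon$ for all $N$ trials and all states $s$.

Whether a trial starts, and the state at which it starts, are determined by the earlier trials and their samples. Hence the probability that all the trials start and none closes at its starting state is at most $(1-p)^N\le1/(2k)$.

Outside these two exceptional events a trial that closes is never abandoned, so some trial lasts forever. In that trial, every repetition has an average payoff within $3\varepsilon$ of the target $z$.

The result of the test depends only on the state of Player 1 at the start of the repetition. A trial that passes $k$ tests therefore passes all of them. Thus, at any time, at most $NkL$ past stages lie outside the completed repetitions of the final trial. These stages move the average by at most $2NkL/n$. $\square$

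PROPOSITION 3.1. *Let $F$ and $\varepsilon$ be as in Lemma 3.1, and let $Z$ be a finite $\varepsilon$-dense subset of $\{x\in X:\operatorname{dist}(x,F)\ge5\varepsilon\}$. The hypothesis of Lemma 3.2 holds with $L=O(k\log^2k)$ and $1/p=O(k\log^2k)$.*

The idea is that an automaton fed many copies of one word enters a cycle. From then on it retains the number of copies only modulo the length of the cycle. Player 2 can then lengthen the run, and so choose its weight in the average payoff. The number of copies needed to enter a cycle is unknown, so we use all scales at once and arrange them in a binary tree.

PROOF. We describe a lottery that depends only on $k$, and analyze it for a fixed automaton with at most $k$ states and a fixed starting state.

*Step 1. Letters.* For each $a\le R$, draw a word $w_a$ of $\ell=O(\log k)$ independent actions with law $q_a$. By (3), we can choose $\ell$ so that, with probability at least $1/2$,
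$$\operatorname{dist}(\bar u(s,w_a),H(q_a))\le\varepsilon\qquad\text{for all } s\text{ and }a. \tag{5}$$
Until the last step we condition on words that satisfy (5). We treat $w_a$ as a single *letter* $a$, whose payoff at the state $s$ is $\bar u(s,w_a)$.

Let $\rho(s,a)\le k$ be the number of distinct states in the sequence $s,\ s\cdot a,\ s\cdot a^2,\dots$. This sequence ends in a cycle. Let $c(s,a)\le\rho(s,a)$ be the length of the cycle and $y(s,a)$ its average payoff. Three facts follow.

- By (5) and convexity, $y(s,a)$ is within $\varepsilon$ of $H(q_a)$.
- For $T\ge\rho(s,a)$, the state $s\cdot a^T$ determines, and is determined by, the residue of $T$ modulo $c(s,a)$.
- The sum of the payoffs of the letters of $a^T$, read from $s$, is within $2k$ of $T\,y(s,a)$.

*Step 2. A word with all scales.* Choose $D$ with $2k\le2^D<4k$, and consider the complete binary tree with $2^D$ leaves. Let $h(\nu)$ be the height of the node $\nu$, with leaves at height zero. Order the nodes so that each node comes after its left subtree and before its right subtree.

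To the node $\nu$ attach the word
$$1^{T_{\nu,1}}\,2^{T_{\nu,2}}\cdots R^{T_{\nu,R}},$$
where the exponents are independent and $T_{\nu,a}$ is uniform on $\{2^{h(\nu)},\dots,2^{h(\nu)+1}-1\}$. We call $a^{T_{\nu,a}}$ the *block* $(\nu,a)$. Concatenate the words of the nodes in order. There are $2^{D-h}$ nodes of height $h$, so the total number of letters is at most
$$Q=R(D+1)2^{D+1}=O(k\log k).$$

A *slot* is a triple $(\nu,a,r)$ with $0\le r<2^{h(\nu)}$. It denotes the moment at which $r$ letters of the block $(\nu,a)$ have been read. The set of slots does not depend on the exponents, and it has fewer than $Q$ elements. A pair of slots is *admissible* if their nodes are distinct and neither is an ancestor of the other. The *apex* of such a pair is the lowest common ancestor of the two nodes. The whole word of the apex lies between the two slots.

*Step 3. There are many loops.* Let the automaton read the word, and let $s_{\nu,a}$ be its state at the start of the block $(\nu,a)$. Call the node $\nu$ *saturated* if
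$$\rho(s_{\nu,a},a)<2^{h(\nu)}\qquad\text{for every } a.$$
Call an admissible pair *good* if its apex is saturated and the automaton is in the same state at both slots. We claim that, for every choice of the exponents, there are at least $k$ good pairs.

No leaf is saturated. Consider the unsaturated nodes all of whose proper ancestors are saturated. Their subtrees partition the leaves, so the numbers $2^{h(\nu)}$ add up to $2^D$ over these nodes. Each such node has a block with $\rho(s_{\nu,a},a)\ge2^{h(\nu)}$. Choose one such block and mark its $2^{h(\nu)}$ slots. The states at these slots are distinct.

We have marked $2^D\ge2k$ slots, and there are at most $k$ states. Hence at least $k$ pairs of marked slots carry equal states. The slots in such a pair belong to two different nodes of our collection, so the pair is admissible. Its apex is a proper ancestor of these nodes, and is therefore saturated. This proves the claim.

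*Step 4. Lengthening the apex.* Draw an admissible pair $\pi$ and a vector $\lambda\in\Lambda$, uniformly and independently of everything else. Let $\nu$ be the apex of $\pi$ and set $M=\lceil4Q/\varepsilon\rceil$. Form a *lengthened word* by adding $\lceil\lambda_aM\rceil$ to $T_{\nu,a}$, for every $a$.

Call the list of states at the starts of all blocks the *skeleton*. It determines the state at every slot, the set of saturated nodes, and the vectors $y_a=y(s_{\nu,a},a)$. Let $E_{\pi,\lambda}$ be the set of skeletons for which $\pi$ is good and
$$\operatorname{dist}\Big(\sum_a\lambda_ay_a,F\Big)\ge6\varepsilon. \tag{6}$$
Let $P$ be the law of the skeleton under the original word. Step 3 and Lemma 3.1 give
$$\sum_{\pi,\lambda}P(E_{\pi,\lambda})\ge k. \tag{7}$$

Fix $\pi$ and $\lambda$, and let $P_{\pi,\lambda}$ be the law of the skeleton under the lengthened word. Since the exponents are independent, the skeleton is a Markov chain under both laws. The transition probabilities differ only across the $R$ blocks of the apex.

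Take a skeleton in $E_{\pi,\lambda}$ with positive $P$-probability, and one of these blocks. Because the apex is saturated, the prescribed transition occurs exactly when the exponent lies in a certain residue class modulo a number $c<2^h$, where $h=h(\nu)$. Under both laws the exponent is uniform on $2^h$ consecutive integers, all at least $2^h$. Any such interval contains $\lfloor2^h/c\rfloor$ or $\lceil2^h/c\rceil$ members of the class. The two transition probabilities thus differ by a factor of at most 2, and
$$P_{\pi,\lambda}(E_{\pi,\lambda})\ge2^{-R}P(E_{\pi,\lambda}).$$
Averaging over $\pi$ and $\lambda$ and using (7), the skeleton of the lengthened word belongs to $E_{\pi,\lambda}$ with probability at least
$$\frac{k}{2^R|\Lambda|Q^2}. \tag{8}$$

*Step 5. The trial.* Let $w'$ be the part of the lengthened word that precedes the first slot of $\pi$, and let $w$ be the part between the two slots. Draw $z\in Z$ uniformly. The trial $(w',w,z)$ has length at most $\ell(Q+M+R)=O(k\log^2k)$.

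Suppose that the skeleton belongs to $E_{\pi,\lambda}$. Then $w$ returns the automaton to the state at which $w$ began. The word $w$ has between $M$ and $M+2Q$ letters. By Step 1, the sum of their payoffs differs from $M\sum_a\lambda_ay_a$ by at most $Q+R+2kR\le2Q$. The average payoff along $w$ is therefore within $4Q/M\le\varepsilon$ of $\sum_a\lambda_ay_a$. By (6), its distance from $F$ is at least $5\varepsilon$. With probability at least $1/|Z|$ it is within $\varepsilon$ of $z$, and then the trial closes.

Taking (5) and (8) into account, we may take $p=k/(2^{R+1}|\Lambda||Z|Q^2)$. $\square$

PROOF OF THEOREM 2.1. Apply Lemma 3.2 to the lottery of Proposition 3.1. Here $N=O(k\log^3k)$ and $L=O(k\log^2k)$, which gives the stated size and time. Every point within $4\varepsilon$ of $Z$ is at distance at least $\varepsilon$ from $F$. $\square$

PROOF OF PROPOSITION 2.1. If some $H(q_a)$ misses $F$, then by (3) it suffices to repeat forever a random word of $O(\log k)$ actions with law $q_a$.

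Otherwise, set $C_a=\operatorname{conv}(H(q_a)\cap F)$, and let $6\delta>0$ be the distance between $\sum_a\lambda_aC_a$ and $F$. By compactness there is $\varepsilon\in(0,\delta]$ such that, for every $a$, a point within $\varepsilon$ of both $H(q_a)$ and $F$ is within $\delta$ of $C_a$.

Draw letters as in Step 1. Choose $T_a=O(k)$ such that $2k/T_a\le\varepsilon$ and the proportions $T_a/\sum_{a'}T_{a'}$ are within $\varepsilon$ of $\lambda$ in the $\ell^1$-norm. Player 2 plays the blocks $1^{T_1},\dots,R^{T_R}$ cyclically, and estimates the average payoff of each. If the estimate for block $a$ is farther than $\delta+2\varepsilon$ from $C_a$, she repeats the letter $a$ forever. Take $\ell,b=O(\log k)$ so large that, with probability at least $1-1/k$, (5) holds and the estimates are $\varepsilon$-accurate for all blocks and all states. The size of her automaton is $O(k\log^{d+1}k)$.

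If she stops at the letter $a$, the limit payoff is the corresponding cycle average, which is within $2\varepsilon$ of her estimate. It is thus farther than $\delta$ from $C_a$ and within $\varepsilon$ of $H(q_a)$, so it is farther than $\varepsilon$ from $F$. If she never stops, the limit payoff is within $\delta+4\varepsilon\le5\delta$ of the convex set $\sum_a\lambda_aC_a$. Its distance from $F$ is again at least $\varepsilon$. $\square$

**3.2. The value.** We first show that the smaller automaton can still approach convex sets.

PROPOSITION 3.2. *If $k\to\infty$ and $\log m=o(k)$, then $\liminf V_g(k,m)\ge v_1$.*

PROOF. Fix $C\in\mathcal C_1$ and $\varepsilon>0$. Since $C$ is approachable, there are $T$ and a lottery over pure strategies of the $T$-stage game such that $\mathbf E\operatorname{dist}(\bar x_T,C)\le\varepsilon$ against every strategy of Player 2. Each of these pure strategies can be implemented with $|J|^T$ states. Draw $N=\lfloor k/|J|^T\rfloor$ of them independently and play them in cyclic order. This is a lottery over automata of size at most $k$. A *round* consists of the $NT$ stages in which each of the $N$ strategies is played once.

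Fix an automaton $\tau$ of size at most $m$, and start a round with $\tau$ in a given state. In each of the $N$ parts of the round, the distance of the average payoff from $C$ lies in $[0,2]$ and has conditional expectation at most $\varepsilon$. By Azuma's inequality and the convexity of $C$, the average payoff of the round is within $2\varepsilon$ of $C$, except with probability at most $e^{-\varepsilon^2N/8}$.

With probability at least $1-me^{-\varepsilon^2N/8}$, which tends to one, this holds simultaneously for all states of $\tau$. It then holds in every round of the actual play, so $\operatorname{dist}(x(\sigma,\tau),C)\le2\varepsilon$. The claim follows from the uniform continuity of $g$. $\square$

PROOF OF THEOREM 2.2. For (a), let $\gamma>0$ and $F=\{x\in X:g(x)\ge v_1+\gamma\}$. By the definition of $v_1$, the set $F$ contains no convex approachable set. Either $F$ is empty or Theorem 2.1 applies to it. In both cases, for large $k$,
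$$V_g(k,m)\le v_1+\gamma+\frac{\max g-\min g}{k}.$$
Proposition 3.2 gives the matching lower bound. Part (b) follows by exchanging the players and replacing $g$ with $-g$. We prove (c) in two steps.

*Step 1. Player 1 guarantees $v_0$.* Let $C\in\mathcal C_0$, let $x\in X$, and let $y$ be the point of $C$ nearest to $x$. There is an action $i$ such that $\langle x-y,u(i,j)-y\rangle\le0$ for every $j$. Otherwise, choosing a violating action $\varphi(i)$ for each $i$ would separate $C$ from $\operatorname{conv}\{u(i,\varphi(i)):i\in I\}$.

If Player 1 plays such an action for $x=\bar x_n$, then
$$(n+1)^2\operatorname{dist}(\bar x_{n+1},C)^2\le n^2\operatorname{dist}(\bar x_n,C)^2+4.$$
Hence $\operatorname{dist}(\bar x_T,C)\le2/\sqrt T$ on every play. Restarting every $T$ stages gives an automaton of fixed size whose limit payoff is within $2/\sqrt T$ of $C$. Thus $\liminf V_g(k,m)\ge v_0$.

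*Step 2. Player 2 guarantees $v_0$.* Let $\gamma>0$ and $F=\{x\in X:g(x)\ge v_0+\gamma\}$, which we may assume to be nonempty. Choose $\varepsilon\in(0,1)$ such that $g(x)\le v_0$ implies $\operatorname{dist}(x,F)\ge7\varepsilon$. Define $Z$ as in Proposition 3.1.

Fix an automaton of size at most $k$ and a state $s$. From $s$ one can reach a strongly connected set of states that cannot be left. Let $C$ be the convex hull of the average payoffs of the simple cycles in this set. If Player 2 answers the action $i$ of each state with $\varphi(i)$, the play enters one of these cycles. Hence $C\in\mathcal C_0$, and $C$ contains a point with $g\le v_0$.

By Carathéodory's theorem, this point is a convex combination of the averages of $d+1$ simple cycles, given by words $w_0,\dots,w_d$. Replace its weights by the nearest vector $\lambda$ in a fixed $\varepsilon$-net of the simplex in the $\ell^1$-norm. Let $w'$ lead from $s$ to the start of the first cycle, and let $w'_a$ lead from the start of cycle $a$ to the start of the next one, cyclically. All these $2d+3$ words can be taken of length at most $k$. Set
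$$w=w_0^{n_0}w'_0\cdots w_d^{n_d}w'_d,\qquad n_a=\lceil\lambda_aM/|w_a|\rceil,\qquad M=\lceil4(d+1)k/\varepsilon\rceil.$$
Then $s\cdot w'w=s\cdot w'$. The average payoff along $w$ is within $2\varepsilon$ of the chosen point, so its distance from $F$ is at least $5\varepsilon$.

Now draw the $2d+3$ words, the vector $\lambda$, and a target in $Z$ uniformly, with the cycle words nonempty. The resulting trial has length $O(k)$, and it closes with probability at least $p$, where $1/p=O(|J|^{(2d+3)k})$. For large $k$, the automata given by Lemma 3.2 have size at most $|J|^{(2d+4)k}$, and they avoid $F$ with probability at least $1-1/k$. Thus $\limsup V_g(k,m)\le v_0+\gamma$. $\square$

PROOF OF COROLLARY 2.1. By Proposition 3.2 and its counterpart for Player 2, all limit points along such sequences lie in $[v_1,v_2]$. By Theorem 2.2, both endpoints are attained, along $m=k^3$ and $k=m^3$.

Suppose that $g$ is quasiconcave. For $\gamma>0$ the set $\{g\ge v_1+\gamma\}$ is closed, convex and not approachable, so it misses some $H(q)$. Since $H(q)\in\mathcal C_2$, we obtain $v_2\le v_1+\gamma$. The quasiconvex case is symmetric. $\square$

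**3.3. Automata that randomize.** The reason for Theorem 2.3 is that a randomizing automaton of fixed size can run a finite-horizon strategy arbitrarily slowly.

PROOF OF THEOREM 2.3. Excludability implies uniform excludability against randomizing automata. The latter implies uniform excludability against bounded recall, because a $k$-recall strategy is a randomizing automaton with $|I\times J|^k$ states.

Assume, then, that $F$ is uniformly excludable against bounded recall, with constant $\varepsilon$. Fix a horizon $T$, a behavior strategy $\sigma$ of the $T$-stage game, and $\theta\in(0,1)$.

*Step 1. A slow copy of $\sigma$.* Consider the randomizing automaton whose states are the histories of length at most $T$, starting at the empty history. In a state $h$ of length less than $T$ it plays $\sigma(h)$. After each stage, with probability $\theta$, it *records* the realized pair of actions by appending it to $h$. States of length $T$ are absorbing.

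We implement this automaton with a recall that does not depend on $\theta$ or $\sigma$. Name two actions of Player 1 as $0$ and $1$, and divide time into windows of equal length. A window begins with $L+1$ ones, continues with $D$ groups, each consisting of a zero and $L$ free stages, and ends with a zero. In the first free stages of the window Player 1 writes a binary code of the current state. In the remaining free stages, called *playing stages*, he runs the automaton. Choose $L$, and then $D$, so that at most a fraction $\varepsilon/7$ of a window consists of nonplaying stages.

A run of $L+1$ ones occurs only at the start of a window. A recall of two windows therefore reveals the position within the window and the last complete code. The conditional law of the next action, given the history, depends only on this code and on the play that followed it. Thus the equivalent behavior strategy has a recall of two windows. As its initial memory, take a correctly formatted string that ends with the code of the empty history.

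Let $\tau$ and $N$ be given by Definition 2.1 for this recall and for $\eta=1/T$. Increase $N$ so that, from stage $N$ on, $\bar x_n$ is within $\varepsilon/3$ of the average payoff in the playing stages. Now take $\theta\le1/(NT)$. The probability that a record is made before stage $N$ is then at most $1/T$.

*Step 2. The recorded play.* The probability that a given history $h$ is recorded and is followed by the record $(i,j)$ equals
$$\theta\,\sigma(h)(i)\sum_n\mathbf P(\text{at playing stage } n\text{ the state is } h\text{ and Player 2 plays } j).$$
This is a product of $\sigma(h)(i)$ and a function of $(h,j)$. The records are therefore distributed as a play of the $T$-stage game under $\sigma$ and some behavior strategy $\tau'$.

Let $u_n$ be the payoff at playing stage $n$, and let $\chi_n$ indicate a record at that stage. For $r\le T$, let $n_r$ be the playing stage of the $r$th record, and define
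$$S_r=\sum_{n\le n_r}(\chi_n-\theta)(u_n,1)\in\mathbb R^{d+1}.$$
The gaps $n_r-n_{r-1}$ are geometric with mean $1/\theta$. By optional stopping, $(S_r)$ is a martingale and $\mathbf E\|S_r\|^2\le2r$.

Let $y_r$ be the average payoff of the first $r$ records, and $y'_r$ the average payoff of the first $n_r$ playing stages. Then $S_r=(ry_r-\theta n_ry'_r,\ r-\theta n_r)$, and so $\|y_r-y'_r\|\le2\|S_r\|/r$. Doob's inequality, applied on the ranges $[2^lK,2^{l+1}K]$, gives a constant $A$ depending only on $\varepsilon$ such that
$$\mathbf P\big(\|y_r-y'_r\|\ge\varepsilon/3\text{ for some }r\in[K,T]\big)\le A/K.$$

In the $T$-stage game, let $E_K^T$ be the event that $\operatorname{dist}(\bar x_r,F)<\varepsilon/3$ for some $r\in[K,T]$. If the records belong to this event, then one of three things happens: the deviation just estimated occurs, a record is made before stage $N$, or the actual play satisfies the event in (1). Hence, for every $K\le T$,
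$$\mathbf P_{\sigma,\tau'}(E_K^T)\le\frac AK+\frac2T\le\frac{A+2}{K}. \tag{9}$$

*Step 3. A single excluding strategy.* Define
$$\Phi_T=\sum_{l\ge0,\ 4^l\le T}2^l\,\mathbf 1_{E^T_{4^l}}.$$
By (9), every $\sigma$ has a reply $\tau'$ with $\mathbf E_{\sigma,\tau'}\Phi_T\le2(A+2)$. By the minimax theorem and Kuhn's theorem, one behavior strategy $\tau_T$ achieves this bound against every $\sigma$.

Let $\tau^*$ be a pointwise limit of a subsequence of $(\tau_T)$. The function $\Phi_T$ depends on finitely many stages and is nondecreasing in $T$. Therefore $\mathbf E_{\sigma,\tau^*}\Phi_T\le2(A+2)$ for all $\sigma$ and $T$. Letting $T\to\infty$, we obtain, for every $\sigma$ and $l$,
$$\mathbf P_{\sigma,\tau^*}\Big(\inf_{n\ge4^l}\operatorname{dist}(\bar x_n,F)<\varepsilon/3\Big)\le\frac{2(A+2)}{2^l}.$$
Thus $F$ is excludable. $\square$
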